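# Simple Recourse with Arbitrary Distributions: Optimal Evaluation Complexity and an Exact Tardos-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic linear program with simple recourse is a linear program with a convex penalty on each of $m$ outputs. Let $\kappa$ be a known bound on the circuit imbalance of its constraint matrix. Given intervals of length $R$ containing an optimal output vector, we find a point within $\varepsilon$ of an optimal solution with an expected $O(m\log(m\kappa R/\varepsilon))$ linear programs and evaluations of marginal distribution functions. For $\kappa R/\varepsilon\ge\max(m,9)$, this number of evaluations is optimal in the worst case among methods that never err. Given exact line searches and exact unconstrained minimization, we also solve every solvable instance exactly. At most $m+k+1$ unconstrained subprograms are needed, where $k$ is the number of resource constraints. For a rational matrix, the remaining work is polynomial in its encoding length and independent of all other data. In the real-number model with these oracles, this extends Tardos's theorem to every finite separable convex objective.

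## 1. Introduction

The deterministic form of a stochastic linear program with simple recourse is

$$\min\ cx+\sum_{i=1}^m\phi_i(w_i)\quad\text{s.t.}\quad Ax=b,\quad Tx=w,\quad x\ge0. \tag{EDP}$$

Here $x\in\mathbb R^n$ is the decision, $A$ has $k$ rows, and $w\in\mathbb R^m$ is the output. For a random demand $\xi_i$ with finite mean,

$$\phi_i(t)=q_i^+E(\xi_i-t)^++q_i^-E(t-\xi_i)^+,\qquad q_i=q_i^++q_i^-\ge0 .$$

The right derivative of $\phi_i$ is $q_iP(\xi_i\le t)-q_i^+$, so computing a slope means evaluating a distribution function. Our upper bounds hold for arbitrary finite convex functions $\phi_i$. Taking $T=I$ covers separable convex programming in standard form. Throughout, (EDP) is assumed solvable. The $w$-part of an optimal solution is called a *certainty equivalent*.

Qi [11] solves (EDP) without discretization error. His method alternates between linear programs with $w$ fixed and inequality-constrained convex subprograms on $m+k$ activities. He proves finite termination for demands with compact support, but gives no polynomial bound. This leaves two questions. How much must we learn about the distributions to locate a certainty equivalent? How much nonlinear work is needed to find one exactly?

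Methods that approximate the optimal *value* do not answer the first question, because the objective may be arbitrarily flat. Such methods include Chubanov's [1] and that of Dong et al. [6], which uses nearly linearly many evaluations. Hochbaum and Shanthikumar [9] do locate an optimal solution, but their grids have size proportional to the largest subdeterminant of the matrix. Their method is therefore exponential for general matrices. The ellipsoid method can solve a fine discretization with rational slopes, but its cost grows with the encoding length of those slopes.

For the second question, Tardos [14] solves linear programs in a number of operations depending only on the matrix. Granot and Skorin-Kapov [8] extended this to strictly convex quadratic programs, with dependence on the quadratic terms. Cui, Li and Miao [3] removed that dependence for separable quadratics. Végh [15] treats general separable convex objectives under oracle assumptions, but only for network flows.

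We answer both questions for arbitrary matrices and distributions. The matrix enters our counts only through its dimensions and $\log\kappa$. Section 2 defines the subprograms. Section 3 locates a certainty equivalent. Sections 4 and 5 give the exact method and its convergence theorem. Section 6 shows that the evaluation count is optimal, and that Qi's method with optimal bases can take exponentially many steps.

## 2. Subprograms

We use real arithmetic, and write $\phi'_{i-},\phi'_{i+}$ for the one-sided derivatives.

**Definition 2.1** The functions $\phi_i$ are accessed in three ways.

1. An *evaluation* returns $\phi'_{i-}(t)$ and $\phi'_{i+}(t)$ for one index $i$ and one point $t$.
2. A *line search* returns the interval, possibly empty, of minimizers $t\in\mathbb R$ of
$$\sum_i[\lambda_i\phi_i(w_i+t)+\lambda_i'\phi_i(w_i-t)]-\theta t,$$
for given $w$, $\theta$ and $\lambda,\lambda'\ge0$.
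3. An *unconstrained subprogram* returns a minimizer of the objective of (EDP) on an affine subspace. We call it only when a minimizer exists. ∎

For simple recourse, a line search amounts to finding a quantile of a mixture of the variables $\pm(\xi_i-w_i)$. Section 3 uses evaluations only.

For a multiplier $(y,\pi)\in\mathbb R^k\times\mathbb R^m$, put $s=c-A^{\mathsf T}y+T^{\mathsf T}\pi$. A feasible $(x,w)$ is optimal if and only if some multiplier satisfies

$$s\ge0,\qquad sx=0,\qquad \pi_i\in\partial\phi_i(w_i)\quad(i=1,\dots,m). \tag{2.1}$$

These *optimal multipliers* are the maximizers of $by-\sum_i\phi_i^*(\pi_i)$ subject to $s\ge0$, where $\phi_i^*$ is the conjugate. Each satisfies (2.1) with every optimal solution [12, §28]. For an activity without sign constraint, the condition becomes $s_j=0$.

Let $\nu=m+n$, $z=(x,w)$ and

$$M=\begin{pmatrix}A&0\\-T&I\end{pmatrix}.$$

A *circuit* is a nonzero vector of $\ker M$ with minimal support. We fix a known $\kappa\ge1$ such that $|g_j|\le\kappa|g_l|$ for any two nonzero entries of any circuit $g$; see [7]. For integer $M$, the largest absolute subdeterminant will do. For the stochastic transportation problem, $\kappa=1$. The same $\kappa$ remains valid when columns are deleted.

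Every $u\in\ker M$ is a sum of circuits whose nonzero entries have the signs of the corresponding entries of $u$ [13]. The next lemma is a form of the standard proximity argument, as in [9].

**Lemma 2.2** Let $f(z)=\sum_jf_j(z_j)$, with each $f_j$ closed, proper and convex. Suppose $f$ is finite somewhere on $Z=\{z:Mz=(b,0)\}$. Let $z\in Z$, let $v$ lie in the row space of $M$, and suppose $v_j\in\partial f_j(t_j)$ for all $j$. Then $f$ has a minimizer $z^*$ on $Z$ with
$$\|z^*-z\|_\infty\le\kappa\|t-z\|_1 .$$

**Proof** Take $z'\in Z$ with $f(z')<\infty$. Among points of $Z$ with value at most $f(z')$, let $z''$ be nearest to $z$ in the 1-norm. Decompose $z''-z$ into circuits as above.

Suppose one of them, $g$, has $|z_j''-z_j|>|t_j-z_j|$ throughout its support. For small $\lambda>0$ and $g_j\ne0$, the point $z_j''-\lambda g_j$ then lies between $t_j$ and $z_j''$. Convexity gives
$$f(z''-\lambda g)\le f(z'')-\lambda vg=f(z''),$$
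contradicting the choice of $z''$.

Hence each circuit $g$ has an index $j=j(g)$ in its support with $|z_j''-z_j|\le|t_j-z_j|$. Since the decomposition has no cancellation,
$$\|z''-z\|_\infty\le\kappa\sum_g|g_{j(g)}|\le\kappa\|t-z\|_1.$$
The minimization can therefore be restricted to this compact neighborhood of $z$, where the minimum is attained. ∎

**Definition 2.3** Let $S$ index linearly independent columns of $\binom AT$, and let $N$ index the columns outside their span. The program $P(S)$ is (EDP) with $x_S$ free, $x_N\ge0$, and all other activities deleted. We call $S$ *admissible* if (EDP) has an optimal multiplier with $s_S=0$. ∎

**Theorem 2.4** Let $S$ be admissible.

(a) $P(S)$ is solvable, and its optimal multipliers are optimal for (EDP).

(b) If $P(S)$ has an optimal solution with $x_j>0$, where $j\in N$, then $S\cup\{j\}$ is admissible.

(c) Fixing $x_N$ at its value in any feasible point turns $P(S)$ into a solvable unconstrained subprogram in at most $m$ variables.

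**Proof** (a) Take an optimal solution $(x^*,w^*)$ of (EDP) and an optimal multiplier with $s^*_S=0$. A deleted column $j$ is a combination of the columns in $S$. Thus $s_j$ has the same value $s_j^*\ge0$ for every multiplier with $s_S=0$.

Replace the deleted activities of $x^*$ by the equivalent amounts of the activities in $S$. The new point satisfies the optimality conditions of $P(S)$ with the same multiplier. So $P(S)$ is solvable and has the optimal value of (EDP). Any optimal multiplier of $P(S)$ attains this dual value and has $s\ge0$ on all activities. It is therefore optimal for (EDP).

(b) Every optimal multiplier of $P(S)$ has $s_S=0$ and $s_j=0$. Apply (a).

(c) Represent the fixed activities by indicator functions of points. Apply Lemma 2.2 with $z$ optimal for $P(S)$, with $v=M^{\mathsf T}(y,\pi)$ for an optimal multiplier, and with $t$ equal to $z$ except on $N$, where it takes the fixed values. This gives solvability. The dimension is at most $m$ because $T_S$ is injective on $\ker A_S$. ∎

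## 3. The Bisection Algorithm

For each $i$, take an interval with a grid of $2^p+1$ points, including its ends, where $p\ge1$. Suppose the product of these intervals, the *box*, contains a certainty equivalent. Write $\sigma_i=\phi'_{i+}$.

Let $\bar\phi_i$ be piecewise linear, with slope $\sigma_i(\alpha)$ between consecutive grid points $\alpha<\beta$, and $+\infty$ outside the interval. Replacing $\phi_i$ by $\bar\phi_i$ in (EDP) gives the *grid problem*. At every grid point $\alpha$ we have $\sigma_i(\alpha)\in\partial\bar\phi_i(\alpha)$. We shall solve the grid problem while reading very few of its slopes.

A *cell* is a closed subinterval obtained by repeatedly splitting at the middle grid point. It is *elementary* if its ends are consecutive grid points. The other cells form $p$ levels.

A partition into cells defines a convex piecewise linear *model* $\psi_i$, also $+\infty$ outside the interval. Its slope on a cell $[\alpha,\beta]$ is $\sigma_i(\alpha)$ if the cell is elementary, and $\frac12(\sigma_i(\alpha)+\sigma_i(\beta))$ otherwise. The *rectangle* of this cell is $[\alpha,\beta]\times[\sigma_i(\alpha),\sigma_i(\beta)]$.

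The grid problem and the model problems are linear programs. They are solvable, since on the box their objectives differ from that of (EDP) by bounded amounts.

**Algorithm 3.1** Begin with one cell for each $i$.

1. Solve (EDP) with $\psi_i$ in place of $\phi_i$. Obtain an optimal $(x,w)$ and an optimal multiplier $(y,\pi)$.
2. If $(w_i,\pi_i)$ lies in the rectangle of a nonelementary cell $[\alpha,\beta]$ of the partition, select that cell and put
$$e_i=(\beta-\alpha)\min\{\pi_i-\sigma_i(\alpha),\ \sigma_i(\beta)-\pi_i\}.$$
Otherwise put $e_i=0$. If all $e_i$ vanish, stop.
3. Split selected cells by one of the following rules, using one evaluation per split. Return to step 1.
   - *Rule D.* Split the cell of every $i$ with $e_i>0$.
   - *Rule R.* Split the cell of one index $i$, drawn with probability proportional to $e_i$. ∎

Grid refinement is classical [5]. The point of the averaged slopes and the weights $e_i$ is the following inequality.

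**Lemma 3.2** Let $(x^*,w^*)$ solve the grid problem. For each $i$ with $e_i>0$, let $\omega_i$ be the width of its selected cell, and let $d_i$ be the distance from $w_i^*$ to that cell. Summing over these indices,

$$\sum_{d_i>0}e_i\,\frac{d_i}{\omega_i}\ \le\ \sum_{d_i=0}e_i . \tag{3.1}$$

If all $e_i$ vanish, then $(x,w)$ and $(y,\pi)$ are optimal for the grid problem.

**Proof** Let $(y^*,\pi^*)$ be an optimal multiplier of the grid problem. Put $D_i=(w_i-w_i^*)(\pi_i-\pi_i^*)$. By (2.1),

$$\sum_iD_i=(s-s^*)(x-x^*)=-sx^*-s^*x\le0. \tag{3.2}$$

The graph of $\partial\psi_i$ consists of two vertical end rays and one staircase across each rectangle. The rays, and the staircases of elementary cells, belong to the graph of $\partial\bar\phi_i$. In any other rectangle, $e_i=0$ means that $(w_i,\pi_i)$ is an end of the staircase or that the rectangle has height zero. In all cases, $e_i=0$ implies $\pi_i\in\partial\bar\phi_i(w_i)$. This proves the last assertion. By monotonicity, it also gives $D_i\ge0$ when $e_i=0$.

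Now let $e_i>0$, with selected cell $[\alpha,\beta]$. If $w_i^*>\beta$, then $\pi_i^*\ge\sigma_i(\beta)$, so
$$D_i\ge d_i(\sigma_i(\beta)-\pi_i)\ge e_id_i/\omega_i .$$
The case $w_i^*<\alpha$ is symmetric.

Suppose $w_i^*\in[\alpha,\beta]$. We claim $D_i\ge-e_i$. If $\pi_i^*<\sigma_i(\alpha)$, then $w_i^*=\alpha$ and $D_i\ge0$. The case $\pi_i^*>\sigma_i(\beta)$ is symmetric. Otherwise $(w_i^*,\pi_i^*)$ lies in the rectangle, and there are two possibilities.

- If $\alpha<w_i<\beta$, then $\pi_i$ is the average slope. Hence $|\pi_i-\pi_i^*|\le e_i/\omega_i$ and $D_i\ge-e_i$.
- If $w_i=\alpha$, then $\pi_i$ is at most the average slope. Hence $D_i\ge-\omega_i(\pi_i-\sigma_i(\alpha))=-e_i$. The case $w_i=\beta$ is symmetric.

Inserting these bounds into (3.2) gives (3.1). ∎

**Theorem 3.3** Algorithm 3.1 stops at an optimal solution of the grid problem.

(a) With Rule D and arbitrary grids, it solves at most $2mp+1$ linear programs.

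(b) With Rule R and equally spaced grids, the expected numbers of linear programs and evaluations are at most $8mp+1$ and $8mp+2m$.

(c) If consecutive grid points are at most $\delta$ apart, the output is within $m\kappa\delta$ of an optimal solution of (EDP) in the maximum norm.

**Proof** No cell is split twice, so the algorithm stops. Lemma 3.2 gives optimality. Fix one solution $(x^*,w^*)$ of the grid problem for the whole run.

(a) By (3.1), each execution of step 3 splits a cell containing $w_i^*$ for some $i$. There are at most two such cells for each index and level.

(b) Call a cell of index $i$ *near* if its distance from $w_i^*$ is at most its width. There are at most four near cells for each index and level, hence at most $4mp$ in all. By (3.1), the selected near cells carry at least half of $\sum_ie_i$. Conditionally on the past, each split is therefore of a near cell with probability at least $1/2$. The expected number of splits is at most $8mp$. Initialization uses $2m$ evaluations.

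(c) At termination $\pi_i\in\partial\bar\phi_i(w_i)$. Hence $\pi_i$ is a subgradient of $\phi_i$, restricted to its interval, at a point within $\delta$ of $w_i$. The conditions on $x$ in (2.1) hold exactly. Apply Lemma 2.2 to (EDP) restricted to the box. Its optimal solutions are optimal for (EDP). ∎

The counting in (a) resembles Clarkson's [2], where every round makes progress on some member of a fixed optimal basis. The algorithm and proof apply equally to $P(S)$, since free activities have $s_j=s_j^*=0$ in (3.2).

**Corollary 3.4** Suppose the intervals have length at most $R$, and $0<\varepsilon\le R/2$. Rule R finds a feasible point within $\varepsilon$ of an optimal solution, with an expected $O(m\log(m\kappa R/\varepsilon))$ evaluations and linear programs.

**Proof** Take equally spaced grids with $p=\lceil\log_2(m\kappa R/\varepsilon)\rceil$. ∎

**Remark 3.5** If each interval contains the support of its demand, the box need not contain a certainty equivalent. Extend $\psi_i$ and $\bar\phi_i$ outside the interval with the true slopes $-q_i^+$ and $q_i^-$. Their subdifferential graphs still coincide outside the rectangles, so the proofs are unchanged.

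For discrete demands whose values are grid points, the grid problem is then (EDP) itself. Thus demands with $V\ge2$ sorted values each require only $O(m\log V)$ linear programs for an exact solution, whatever the real matrices $A$ and $T$. ∎

## 4. The Alternating Algorithm

To obtain an exact solution in general, we repeatedly find an activity that is positive at an optimum and release its sign constraint. This strategy goes back to Tardos [14], and Végh [15] uses it for convex flows. The activity may be arbitrarily small. An unconstrained subprogram supplies a center at a comparable distance from an optimum, and Lemma 4.2 estimates that distance.

**Algorithm 4.1** Begin with $S=\emptyset$. Let $N$ always be as in Definition 2.3.

1. Minimize $\rho\ge0$ subject to the constraints of $P(S)$ and $x_j\le\rho$ for $j\in N$. Let $\hat x$ attain the minimum $\rho$.
2. Solve the unconstrained subprogram obtained from $P(S)$ by fixing $x_N=\hat x_N$. Call its solution $z^0=(x^0,w^0)$.
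3. Call a number $\Delta\ge\rho$ *wide* if some $(y,\pi)$ satisfies
$$s_S=0,\quad s_N\ge0,\quad \phi'_{i-}(w_i^0-\Delta)\le\pi_i\le\phi'_{i+}(w_i^0+\Delta)\quad(i=1,\dots,m). \tag{4.1}$$
If $\rho=0$ is wide, go to step 5. If $\rho>0$ is wide, put $\Delta=\rho$. Otherwise find $\Delta'$ by Lemma 4.2 and put $\Delta=2\Delta'$.
4. Put $\varepsilon=\Delta/(5\kappa\nu)$. Run Algorithm 3.1 with Rule D on $P(S)$. Use the intervals $[w_i^0-\kappa\nu\Delta,\ w_i^0+\kappa\nu\Delta]$ and the coarsest equally spaced grids with spacing at most $\varepsilon/(m\kappa)$. Add to $S$ an index $j\in N$ with the largest resulting $x_j$. Return to step 1.
5. Take a solution $(y,\pi)$ of (4.1) for $\Delta=0$. By $m$ line searches, find the intervals $W_i=\{t:\pi_i\in\partial\phi_i(t)\}$. Output a point satisfying the original constraints of (EDP), together with $sx=0$ and $w_i\in W_i$ for all $i$. ∎

Any number exceeding a wide number is wide. If $P(S)$ is solvable, an optimal multiplier shows that all sufficiently large numbers are wide.

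**Lemma 4.2** Suppose $P(S)$ is solvable and $\rho$ is not wide. With $O(\nu\log(\nu\kappa))$ linear programs and line searches, and $O(m)$ evaluations for each, one can find a positive $\Delta'\ge\rho$ such that $\Delta'$ is not wide and $2\Delta'$ is wide.

**Proof** Write (4.1) as $Bu\le\gamma(\Delta)$, where $u=(y,\pi)$. There are at most $J=2\nu$ rows, each a column of $M$ or its negative. The vector $\gamma(\Delta)$ is nondecreasing and right-continuous.

For a set $I$ of rows, let $K_I=\{g\ge0:B_I^{\mathsf T}g=0\}$. By Farkas's lemma, subsystem $I$ is infeasible exactly when some extreme ray $a$ of $K_I$ has $a\gamma_I(\Delta)<0$. Each extreme ray comes from a circuit or from two opposite rows. Its nonzero entries therefore have ratios at most $\kappa$.

We maintain a set $I$ and a number $\Delta_0$ that is not wide, with the following property: a number $\Delta\ge\Delta_0$ is wide exactly when subsystem $I$ is feasible. Initially $I$ contains all rows and $\Delta_0=\rho$. We describe a round that either finds $\Delta'$ or deletes a row.

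*Preparation.* Discard the rows that occur in no vector of $K_I$; one linear program identifies them. Find $g\in K_I$ minimizing $\|g\|_1$ subject to $g\ge\mathbf1$. Adding at most $J$ extreme rays, each with smallest nonzero entry 1, shows that $\|g\|_1\le J^2\kappa$. Define

$$h(\Delta)=g\gamma_I(\Delta),\qquad \theta^*=\inf\{h(\Delta):\Delta\text{ wide}\},$$
$$\mu(\Delta)=\min\{\mu\ge0:\ B_Iu\le\gamma_I(\Delta)+\mu\mathbf1\text{ for some }u\}.$$

Then $\theta^*\ge0$, and $\mu$ is nonincreasing. As $\Delta$ increases, no entry of $\gamma_I$ increases by more than $h$ does, because $g\ge\mathbf1$. Consequently, for every value that $\Delta_0$ takes during the round,

$$0<\mu(\Delta_0)\le\theta^*-h(\Delta_0). \tag{4.2}$$

*Probes.* A probe at $\theta$ finds the least $t\ge\Delta_0$ with $h(t)\ge\theta$. If $h(\Delta_0)<\theta$, this takes one line search, since $h-\theta$ is the right derivative of a function of the kind in Definition 2.1. There are three cases.

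- If no such $t$ exists, then $\theta^*<\theta$.
- If $t$ is not wide, replace $\Delta_0$ by $t$.
- If $t$ is wide, then $t>\Delta_0$. Test $\Delta'=\max(t/2,\Delta_0)$. If $\Delta'$ is not wide, it is the required number. Otherwise $\theta^*\le h(\Delta')<\theta$.

Thus a probe that does not end the search either achieves $h(\Delta_0)\ge\theta$ or proves $\theta^*<\theta$.

*Making the violation relatively small.* Put $C=J^3\kappa^2$. Unless the search ends, we reach

$$h(\Delta_0)>C\mu(\Delta_0) \tag{4.3}$$

as follows. Probe at 0. Since $\theta^*\ge0$, this achieves $h(\Delta_0)\ge0$. Let $\mu_0$ be the present value of $\mu(\Delta_0)$. By (4.2), $\theta^*\ge\mu_0>0$.

Next probe at $2C\mu_0$. If that level is achieved, (4.3) holds. Otherwise bisect $[0,2C\mu_0]$ by probes, keeping the lower end at most $h(\Delta_0)$ and the upper end above $\theta^*$. After $O(\log C)$ probes, the interval has length $\lambda\le\mu_0/(C+1)$. Now (4.2) gives $\mu(\Delta_0)<\lambda$, while
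$$h(\Delta_0)>\theta^*-\lambda\ge\mu_0-\lambda\ge C\lambda .$$
So (4.3) holds again.

*Deleting a row.* Let $u$ attain $\mu=\mu(\Delta_0)$, and put $r=\gamma_I(\Delta_0)-B_Iu$. Then $r\ge-\mu\mathbf1$ and $gr=h(\Delta_0)>C\mu$. Hence $r_l>J\kappa\mu$ for some row $l$. For every extreme ray $a$ with $a_l>0$ and every $\Delta\ge\Delta_0$,
$$a\gamma_I(\Delta)\ge ar\ge a_l(r_l-J\kappa\mu)>0 .$$
No such ray certifies infeasibility, so row $l$ can be deleted.

The subsystem remains infeasible at $\Delta_0$, so $I$ cannot become empty. The search therefore ends within $J$ rounds. ∎

## 5. The Convergence Theorem

**Theorem 5.1 (Convergence Theorem)** Let the $\phi_i$ be finite convex functions, accessed as in Definition 2.1, and let (EDP) be solvable. Algorithm 4.1 returns an exact optimal solution. It uses

- at most $m+k+1$ unconstrained subprograms, each in at most $m$ variables;
- $O((m+k)\nu\log(\nu\kappa))$ linear programs and line searches;
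- $O(m(m+k)\nu\log(\nu\kappa))$ evaluations.

**Proof** The empty set is admissible. Suppose $S$ is admissible at step 1. By Theorem 2.4, steps 1 and 2 are well defined and Lemma 4.2 is available. If $N$ is empty, then $\rho=0$ and $z^0$ is optimal for $P(S)$, so the algorithm goes to step 5.

Suppose it reaches step 4. We show that the enlarged set is admissible.

First, the box contains the output vector of an optimal solution of $P(S)$. Indeed, take a solution $(y,\pi)$ of (4.1). Each $\pi_i$ is a subgradient of $\phi_i$ at a point within $\Delta$ of $w_i^0$. For $j\in N$, the inequality $s_j\ge0$ is the optimality condition at $x_j=0$, and $0\le x_j^0\le\rho\le\Delta$. Lemma 2.2 gives an optimal solution within $\kappa\nu\Delta$ of $z^0$.

Second, every optimal solution $z^*$ of $P(S)$ satisfies

$$\eta:=\max_{j\in N}x_j^*\ \ge\ \frac{\Delta}{2\kappa\nu}. \tag{5.1}$$

We have $\eta\ge\rho$ by step 1, which settles the case $\Delta=\rho$. In the other case, consider $P(S)$ with $x_N$ fixed at $x_N^*$. Its optimal solutions are optimal for $P(S)$. Apply Lemma 2.2 to it, with $z=z^0$, an optimal multiplier of the subprogram in step 2, and $t$ equal to $z^0$ except that $t_N=x_N^*$. The entries of $x_N^0$ and $x_N^*$ lie in $[0,\eta]$. We therefore obtain an optimal solution of $P(S)$ within $\kappa\nu\eta$ of $z^0$. Its multiplier shows that $\kappa\nu\eta$ is wide. Hence $\kappa\nu\eta>\Delta'=\Delta/2$, proving (5.1).

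By Theorem 3.3(c), the point $x$ found in step 4 is within $\varepsilon$ of some optimal $x^*$. By (5.1), the chosen index has
$$x_j\ge\tfrac52\varepsilon-\varepsilon>\varepsilon,$$
so $x_j^*>0$. Theorem 2.4(b) shows that $S\cup\{j\}$ is admissible.

The columns in $S$ are independent vectors of $\mathbb R^{m+k}$. Thus step 4 occurs at most $m+k$ times, and step 5 is reached. There $x_N^0=0$, so (4.1) is the optimality condition for $z^0$ in $P(S)$. By Theorem 2.4(a), $(y,\pi)$ is optimal for (EDP). By (2.1), the linear system in step 5 describes exactly the nonempty optimal set of (EDP).

Finally, step 4 needs $p=\lceil\log_2(10m\kappa^3\nu^2)\rceil$. The counts follow from Theorem 3.3(a) and Lemma 4.2. ∎

**Corollary 5.2** Under the same hypotheses, let $A$ and $T$ be rational. The number of real arithmetic operations, comparisons and oracle calls needed to solve (EDP) exactly is polynomial in the encoding length of $A$ and $T$. The bound is independent of $b$, $c$ and the functions $\phi_i$.

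**Proof** Clearing denominators and applying Hadamard's inequality gives a $\kappa$ of polynomial encoding length. Each linear program above has polynomially many rows and columns. Its matrix entries are $0$, $\pm1$ or, up to sign, entries of $A$ and $T$. Slopes and breakpoints occur only in objectives and right-hand sides. By Tardos's theorem [14], in its real-number form [4], each such program and its dual can be solved in a number of operations polynomial in the encoding length of its matrix. ∎

**Remark 5.3** For quadratic $\phi_i$, all three oracles reduce to linear algebra, and Corollary 5.2 recovers the operation bound of [3]. That paper also bounds the lengths of intermediate numbers, which we do not. We leave open whether $\kappa$ can be removed from the last two counts of Theorem 5.1. ∎

## 6. Lower Bounds

With evaluations alone, the dependence on $\kappa$ is unavoidable.

**Theorem 6.1** Let $m$ be even, $\kappa\ge1$ and $R,\varepsilon>0$. There is a family of simple recourse problems with a common matrix of circuit imbalance $\kappa$, and with certainty equivalents in $[0,R]^m$, having the following property. Suppose a randomized method accesses the demands only by evaluations and always returns $(x,w)$ within $\varepsilon$ of an optimal solution. Then on some member it makes at least
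$$\frac m2\log_3\frac{\kappa R}{3\varepsilon}$$
evaluations in expectation.

**Proof** Take $c=0$, no resource constraints, and $m/2$ independent blocks
$$w_1=x_2+x_1/\kappa,\qquad w_2=x_2,\qquad x_1,x_2\ge0 .$$
The circuits of a block are multiples of $(0,1,1,1)$, $(\kappa,0,1,0)$ and $(\kappa,-1,0,-1)$. Let the demands be unknown constants $a_1\ge a_2$ in $[0,R]$, with $q^+=q^-=1$. The unique optimum has $w=(a_1,a_2)$ and $x_1=\kappa(a_1-a_2)$. Every evaluation has three possible answers.

Consider the instances in which each block has $a_1=a_2$, equal to a multiple of $3\varepsilon/\kappa$. There are at least $(\kappa R/(3\varepsilon))^{m/2}$ of them. Fix the random choices of the method.

Suppose two of these instances give the same answers throughout a run. In some block their demands are $a<a'$, say. Take the instance with value $a$ and raise only $a_1$ in that block to $a'$. Each evaluation concerns one demand, so the run is again the same. But the optimal $x_1$ has moved from 0 to at least $3\varepsilon$, and one output cannot serve both instances.

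The instances therefore reach distinct leaves of a ternary tree. Their mean depth is at least the base-3 logarithm of their number. Averaging over the random choices proves the claim. ∎

Thus the evaluation count of Corollary 3.4 is optimal up to a constant factor when $\kappa R/\varepsilon\ge\max(m,9)$. Odd $m\ge3$ is covered by adding an unused output. For $m=1$, take $w=x/\kappa$ and an unknown constant demand; the same leaf count applies.

Qi's method permits several choices of support at a degenerate point. Our last result concerns the choice made in his convergence proof, namely an optimal basis of the linear subprogram. It uses a parametric program with exponentially many pieces, a phenomenon due to Murty [10], built from the sawtooth expansion of a parabola [16].

**Theorem 6.2** For every $d\ge2$, there is an instance with one uniformly distributed demand, $n=3d+1$ and $k=2d$, having the following property. Qi's method, started at the mean demand and using primal and dual feasible bases as supports, solves at least $2^{d-2}$ convex subprograms.

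**Proof** Take activities $u_0,\dots,u_d\ge0$, output $w=u_0$, and cost $u_0-\sum_{j=1}^d4^{-j}u_j$. Using $2d$ slack variables, impose
$$u_j\le2u_{j-1},\qquad u_j\le2-2u_{j-1}\qquad(j=1,\dots,d).$$
Let $V_d(w)$ be the maximum of $\sum_{j=1}^d4^{-j}u_j$ for fixed $w\in[0,1]$. Then $V_0=0$ and
$$V_d(w)=\tfrac14\max\{v+V_{d-1}(v):\ 0\le v\le\min(2w,2-2w)\}.$$
By induction, $V_d$ is the linear interpolant of $w-w^2$ at the multiples of $2^{-d}$. Indeed, $v+V_{d-1}(v)$ interpolates the nondecreasing function $2v-v^2$, so the largest feasible $v$ is optimal. The least production cost is therefore the interpolant of $w^2$ on the same grid.

Let the demand be uniform on $[0,1]$, with $q^+=6$ and $q^-=0$. Then $\phi(w)=3(1-w)^2$ on $[0,1]$, and the unique certainty equivalent is $3/4$.

A dual feasible basis is optimal wherever it is primal feasible, and its cost is affine in $w$. Its feasible values of $w$ thus lie in one interval of the grid. Each convex subprogram consequently moves $w$ by at most $2^{-d}$, and the method must travel from $1/2$ to $3/4$. ∎

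On these instances, Algorithm 4.1 uses at most $2d+2$ unconstrained subprograms.

## References

[1] S. Chubanov, "A polynomial-time descent method for separable convex optimization problems with linear constraints", SIAM J. Optim. 26, pp. 856-889, 2016.

[2] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small", J. ACM 42, pp. 488-499, 1995.

[3] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming", arXiv:2610.07465, 2026.

[4] D. Dadush, B. Natura and L. A. Végh, "Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers", Proc. 61st FOCS, 2020.

[5] G. B. Dantzig, "Linear Programming and Extensions", Princeton University Press, 1963.

[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity", arXiv:2208.03811, 2022.

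[7] F. Ekbatani, B. Natura and L. A. Végh, "Circuit imbalance measures and linear programming", in "Surveys in Combinatorics 2022", Cambridge University Press, 2022.

[8] F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm", Math. Programming 46, pp. 225-236, 1990.

[9] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization", J. ACM 37, pp. 843-862, 1990.

[10] K. G. Murty, "Computational complexity of parametric linear programming", Math. Programming 19, pp. 213-219, 1980.

[11] L. Qi, "An alternating method for stochastic linear programming with simple recourse", Comp. Sci. Tech. Rept. #515, University of Wisconsin-Madison, 1983; Math. Programming Study 27, pp. 183-190, 1986.

[12] R. T. Rockafellar, "Convex Analysis", Princeton University Press, 1970.

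[13] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$", in "Combinatorial Mathematics and Its Applications", University of North Carolina Press, pp. 104-127, 1969.

[14] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs", Oper. Res. 34, pp. 250-256, 1986.

[15] L. A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives", SIAM J. Comput. 45, pp. 1729-1761, 2016.

[16] D. Yarotsky, "Error bounds for approximations with deep ReLU networks", Neural Networks 94, pp. 103-114, 2017.
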